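# Every Universal₂ Family Has Hayashi's Exponent of Leaked Information When Eve's Conditional States Are Distinct

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe showed that suitable linear functions exceed Hayashi's exponent of the leaked information at low rates, and suggested that universal₂ hashing may be suboptimal. We prove a lower bound on the leakage of every universal₂ family. Consider a finite i.i.d. source with classical or finite-dimensional quantum side-information, in which different letters give Eve different conditional states. At every rate strictly between zero and the conditional entropy, the leaked information averaged over the family has exactly Hayashi's exponent. The condition on the states is necessary. For classical side-information and positive rates below the critical rate, we determine the leakage up to a constant factor. For Watanabe's binary sources below the expurgation rate, it follows that no universal₂ family attains the expurgation exponent, although an exponentially small violation of universality suffices to exceed Hayashi's exponent.

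## I. Introduction

Privacy amplification turns a partially leaked random variable into a secret key by applying a publicly chosen function [2]. The function is usually drawn from a universal₂ family [3]. For such families, Hayashi proved that the average mutual information between the key and Eve's side-information decays with exponent at least $E_r(R)$, where $R$ is the key rate [4], [5]. Hayashi and Tan [6], and Li, Yao and Hayashi [7] in the quantum case, proved that no function does better above the critical rate.

At low rates better functions exist. For a uniform bit observed through a binary erasure channel (BEC) or a binary symmetric channel (BSC), Watanabe [1] obtained a larger expurgation exponent from good linear codes. He took this as an indication that universal₂ hashing need not be optimal. However, $E_r(R)$ is only a guarantee, so this comparison leaves open whether a well-designed universal₂ family also attains the expurgation exponent. Such a family could be used with an unknown source and would still have the better exponent on the BEC and the BSC.

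In channel coding, Gallager proved that the random coding exponent is tight for independently drawn codewords [8], and the same holds for uniformly random linear codes [9]. In secrecy problems, ensemble converses are known for independently drawn wiretap codebooks [10] and, under the trace distance, for independent binning [11], [12]. The closest result is that of Regula and Cheng [13]. They determined the trace-distance exponent at all rates for every family with ideal collision probabilities up to order four, and pointed out that universal₂ alone does not in general give a lower bound. Common linear families, such as Toeplitz matrices, do not have the four-wise property.

In this paper we show that, for the leaked information, the universal₂ property is enough under one condition on the source. Call a source *separated* if different letters give Eve different conditional states. We prove the following.

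- For a separated source and $0<R<H(X|Z)$, every sequence of universal₂ families has exponent exactly $E_r(R)$ (Theorem 10). If the source is also classical and the rate is positive and below the critical rate, all these families leak the same amount up to a constant factor (Theorem 8).
- For every source that is not separated, some universal₂ families exceed $E_r(R)$ at all small positive rates (Theorem 11).
- The converse still holds if collision probabilities exceed their ideal value by a factor $1+e^{-n\gamma}$ with $\gamma>E_r(R)$. For the sources of [1] and $R$ below the expurgation rate $R_x$, it fails when $0<\gamma<R_x-R$ (Theorem 13).

These statements concern the average over the family, which is the leakage when the seed is public. They do not bound its best member.

The difficulty is that collision probabilities control only a second moment. The second moment could come from rare, very bad events that contribute little to the mutual information. We rule this out by erasing a constant number of Eve's symbols. Below the critical rate, a very bad event must involve many sequences that are far apart, and the erasure would amplify it beyond what universality allows. This is similar in spirit to Gehring's lemma [14], in which a moment bound at all scales improves itself. We also use a positivity argument in the style of the Plotkin bound, and the pinching technique as in [5].

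Section II fixes the notation. Section III treats classical and, more generally, commuting side-information, and Section IV treats general quantum side-information. Section V returns to the BEC and the BSC, and Section VI concludes.

## II. Problem Formulation

Let $\mathcal X$ be an alphabet of size $q\ge2$, and let $X$ have distribution $P$ with $P(a)>0$ for all $a$. When $X=a$, Eve's finite-dimensional system $Z$ is in the state $\rho_a$. We may assume that $\sigma=\sum_aP(a)\rho_a$ is invertible. In the classical case, $\rho_a$ is the diagonal matrix with entries $P_{Z|X}(z|a)$. For $x\in\mathcal X^n$, $P(x)$ and $\rho_x$ denote the products. The Hamming distance is $d(x,y)$, and its restriction to the coordinates in $J$ is $d_J(x,y)$. Logarithms are natural, and $h$ is the binary entropy.

**Definition 1.** The source is *separated* if $\rho_a\ne\rho_{a'}$ for all $a\ne a'$. It is *commuting* if every $\rho_a$ commutes with $\sigma$.

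Every classical source is commuting. A classical binary source is separated unless $X$ and $Z$ are independent.

For $f:\mathcal X^n\to\{1,\dots,M\}$ and $S=f(X^n)$, the leaked information is $I(f)=I(S;Z^n)$. With $u_M$ the uniform distribution, we also use

$$D(f)=D(\rho_{SZ^n}\|u_M\otimes\sigma^{\otimes n})=I(f)+D(P_S\|u_M).\tag{1}$$

**Definition 2.** A random function $F$, independent of the source, has *excess* $\eta\ge0$ if

$$\Pr\{F(x)=F(y)\}\le\frac{1+\eta}{M}\qquad\text{for all }x\ne y.$$

It is *universal₂* if it has excess $0$. A sequence $F_n$ with range sizes $M_n$ has *rate* $R$ if $\frac1n\log M_n\to R$.

For $\theta\ge0$, let

$$\psi(\theta)=-\log\sum_a\operatorname{Tr}\Big[\big(\sigma^{-\frac{\theta}{2(1+\theta)}}P(a)\rho_a\,\sigma^{-\frac{\theta}{2(1+\theta)}}\big)^{1+\theta}\Big].\tag{2}$$

In the classical case this is the function $\psi(\theta;X|Z)$ of [1]. It is differentiable, concave and nondecreasing, with $\psi(0)=0$ and $\psi'(0)=H(X|Z)$. For standard facts on the sandwiched Rényi divergence $\tilde D_{1+\theta}$ and on pinching, see [15]. Hayashi's exponent and the critical rate are

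$$E_r(R)=\max_{0\le\theta\le1}[\psi(\theta)-\theta R],\qquad R_{cr}=\psi'(1).$$

For $R\le R_{cr}$ we have $E_r(R)=\psi(1)-R$.

**Proposition 3** ([4]–[7]). *Let $F_n$ have rate $R$ with $0<R<H(X|Z)$.*

1. *If every $F_n$ is universal₂, then $\liminf_n-\frac1n\log\mathbb E D(F_n)\ge E_r(R)$.*
2. *If $R\ge R_{cr}$, then $\limsup_n-\frac1n\log\mathbb E D(F_n)\le E_r(R)$, with no assumption on the collisions.*

See [7, Eq. (31) and Theorems 2 and 3], where $M_n=e^{nR}$. The underlying one-shot bounds are monotone in $M_n$, so they give the form above.

The next lemma lets us pass from $D$ to $I$.

**Lemma 4.** *Let $0<\theta\le1$ and $\psi_0(\theta)=-\log\sum_aP(a)^{1+\theta}$. If $F$ has excess $\eta$, then*

$$\mathbb E\,D(P_S\|u_M)\le\eta+\theta^{-1}M^\theta e^{-n\psi_0(\theta)}.$$

*If the source is separated, then $\psi_0(\theta)>\psi(\theta)$.*

*Proof.* We have $D(P_S\|u_M)=\sum_xP(x)\log[MP_S(F(x))]$. By Jensen's inequality, its mean is at most $\sum_xP(x)\log(1+\eta+MP(x))$. Now use $\log(1+\eta+u)\le\eta+u^\theta/\theta$.

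For the second claim, write $e^{-\psi(\theta)}=\sum_aP(a)^{1+\theta}e^{\theta\tilde D_{1+\theta}(\rho_a\|\sigma)}$. The divergences are nonnegative, and one is positive because some $\rho_a$ differs from $\sigma$. ∎

## III. Classical and Commuting Side-Information

In this section the source is separated and commuting. Put

$$\pi_a=P(a)\sigma^{-1}\rho_a,\qquad\pi_x=\pi_{x_1}\otimes\dots\otimes\pi_{x_n},\qquad\tau(Y)=\operatorname{Tr}[\sigma^{\otimes n}Y].$$

We use the symbol $\tau$ for any number of tensor factors. All operators below lie in tensor powers of the commutant of $\sigma$, where $\tau$ is a faithful trace. In the classical case, $\pi_x$ is the function $z^n\mapsto P(x|z^n)$ and $\tau$ is the expectation over $Z^n$.

For Hermitian operators, let $\langle Y,Y'\rangle=\tau(YY')$ and $\|Y\|^2=\langle Y,Y\rangle$. The inner product of two positive operators is nonnegative. We have

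$$\pi_x\ge0,\qquad\sum_x\pi_x=1,\qquad\sum_x\tau(\pi_x^{1+\theta})=e^{-n\psi(\theta)}.\tag{3}$$

Let $r_a=\|\pi_a\|$, $r_x=\prod_ir_{x_i}$ and $\ell=1/\min_ar_a$. Then $P(a)=\tau(\pi_a)\le r_a\le1$. By separation, no two $\pi_a$ are proportional. Hence there is $\kappa\in(0,1)$ with

$$\langle\pi_a,\pi_{a'}\rangle\le\kappa\,r_ar_{a'}\qquad(a\ne a').\tag{4}$$

We also use the pinching inequality, valid for $Y\ge0$ and any projection $\Pi$:

$$Y\le2\Pi Y\Pi+2\Pi^\perp Y\Pi^\perp.\tag{5}$$

Fix $b>0$ and $0<R_1\le R_2$, and assume that

$$\psi(1+s)-\psi(1)>sR_2\quad\text{for some }s>0.\tag{6}$$

This holds when $R_2<R_{cr}$. Choose $\beta>0$ with $\psi(1+s)-\psi(1)\ge s(R_2+\beta)+\beta$. Choose $\alpha>0$ so small that the size $V$ of a Hamming ball of radius $\alpha n$ is at most $e^{n\min(\beta,R_1)/2}$. All constants below, and the meaning of "large $n$", depend only on the source and these parameters, and on $\delta$ in Lemma 6.

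Let $e^{nR_1}\le M\le e^{nR_2}$, and put

$$\Lambda=Me^{-n\psi(1)}.$$

By (6) and concavity, $\psi(1)>R_2$, so $\Lambda\le1$.

We consider random weights $\xi_x$, $x\in\mathcal X^n$, satisfying

$$0\le\xi_x\le M,\qquad\mathbb E\xi_x=1,\qquad\mathbb E\xi_x^2\ge bM,\qquad\mathbb E\xi_x\xi_y\le1+\eta\quad(x\ne y),\tag{7}$$

where $\eta\ge0$, and we put $U=\sum_x\xi_x\pi_x$. The main example is $\xi_x=M\mathbf 1[F(x)=K]$, where $F$ has excess $\eta$ and $K$ is an independent uniform key value. It satisfies (7) with $b=1$, and $\mathbb ED(F)=\mathbb E\tau(U\log U)$.

We now describe the erasure. For $J\subset\{1,\dots,n\}$, let $\pi_x^J$ be obtained from $\pi_x$ by replacing the factor $\pi_{x_i}$ with $r_{x_i}1$ for each $i\in J$. Put

$$U_J=\sum_x\xi_x\pi_x^J,\qquad\mu_J=\Big(\sum_ar_a\Big)^{|J|}\le q^{|J|}.$$

Then $\sum_x\pi_x^J=\mu_J1$, $\|\pi_x^J\|=r_x$ and $\pi_x\le\ell^{|J|}\pi_x^J$. If a projection $\Pi$ acts trivially on the factors in $J$, then factorizing the trace and using (4) gives

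$$0\le\langle\Pi\pi_x\Pi,\Pi\pi_y\Pi\rangle\le\kappa^{d_J(x,y)}\langle\Pi\pi_x^J\Pi,\Pi\pi_y^J\Pi\rangle.\tag{8}$$

Let $N_{xy}=1+\eta-\mathbb E\xi_x\xi_y\in[0,1+\eta]$ for $x\ne y$, and let $\Sigma=\sum_x(\mathbb E\xi_x^2-1)r_x^2$. Expanding the square gives

$$\mathbb E\|U_J-\mu_J\|^2=\Sigma+\sum_{x\ne y}(\eta-N_{xy})\langle\pi_x^J,\pi_y^J\rangle.\tag{9}$$

Since $(bM-1)e^{-n\psi(1)}\le\Sigma\le\Lambda$, it follows that

$$\mathbb E\|U_J-\mu_J\|^2\le\Lambda+q^{2|J|}\eta.\tag{10}$$

We first show that the second moment is of order $\Lambda$.

**Lemma 5.** *There is $c_1>0$ such that, for large $n$ and $\eta\le1$,*

$$\mathbb E\|U-1\|^2\ge2c_1\Lambda-q^2\eta.$$

*Proof.* Take $J=\{j\}$. The left side of (9) is nonnegative, so (8) with $\Pi=1$ gives

$$\sum_{x\ne y}N_{xy}\,\kappa^{-\mathbf 1[x_j\ne y_j]}\langle\pi_x,\pi_y\rangle\le\Sigma+q^2\eta.$$

Average over $j$, and put $g=(\kappa^{-1}-1)\alpha$. Then

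$$\sum_{d(x,y)\ge\alpha n}N_{xy}\langle\pi_x,\pi_y\rangle\le\frac{\Sigma+q^2\eta}{1+g}.$$

For the remaining pairs we use $N_{xy}\le2$ and $\langle\pi_x,\pi_y\rangle\le(r_x^2+r_y^2)/2$. Their total is at most $2Ve^{-n\psi(1)}\le2\Lambda/\sqrt M$. Now (9) with $J=\emptyset$ yields

$$\mathbb E\|U-1\|^2\ge\frac g{1+g}\Sigma-q^2\eta-\frac{2\Lambda}{\sqrt M}.$$

The claim follows with $c_1=bg/(4(1+g))$. ∎

The next lemma is the main step. It says that large values of $U$ carry only a small part of the second moment. We write $\{Y>T\}$ for the spectral projection of $Y$ on $(T,\infty)$.

**Lemma 6.** *For every $\delta>0$ there are $T\ge2$ and $c_2>0$ such that, for large $n$ and $\eta\le c_2\Lambda$,*

$$\mathbb E\,\tau\big(\{U>T\}U^2\big)\le\delta\Lambda.$$

*Proof.* Let $t\ge2$ be an integer to be chosen, and put $c_2=q^{-2t}$ and $T=4t(q\ell)^t$. For $|J|=t$, define

$$\Pi=\{U>T\},\qquad\Pi_0=\{U>2\},\qquad\Pi_J=\{U_J>tq^t\}.$$

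The projection $\Pi_J$ acts trivially on the factors in $J$. Since $u^2\le4(u-\mu)^2$ for $u\ge2\mu\ge0$, (10) gives

$$\mathbb E\tau(\Pi_0U^2)\le8\Lambda,\qquad\mathbb E\tau(\Pi_JU_J^2)\le8\Lambda.\tag{11}$$

Define the positive operators

$$A_x=\xi_x\Pi_J\pi_x\Pi_J,\qquad B_x=\xi_x\Pi_0\pi_x\Pi_0,\qquad A=\sum_xA_x=\Pi_JU\Pi_J.$$

For families of Hermitian operators, put

$$[Y,Y']_J=\sum_{x,y}\kappa^{d_J(x,y)}\langle Y_x,Y'_y\rangle.$$

This form is positive semidefinite, because $(\kappa^{d_J(x,y)})_{x,y}$ is a tensor product of positive semidefinite matrices.

*Step 1: large values survive the erasure.* By (5) and $U\le\ell^tU_J$,

$$U\le2A+2\ell^t\,\Pi_J^\perp U_J\Pi_J^\perp\le2A+T/2.$$

Take the inner product with the positive operator $\Pi U$. We have $\Pi U\le U$, $\langle U,A\rangle=\|A\|^2$ and $T\tau(\Pi U)\le\tau(\Pi U^2)$. Therefore

$$\tau(\Pi U^2)\le4\|A\|^2.\tag{12}$$

*Step 2: the gain from disagreements in $J$.* The numbers $\langle A_x,A_y\rangle$ are nonnegative. By the Cauchy–Schwarz inequality and (8),

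$$\|A\|^4\le[A,A]_J\sum_{x,y}\kappa^{-d_J(x,y)}\langle A_x,A_y\rangle\le[A,A]_J\;\tau(\Pi_JU_J^2).\tag{13}$$

*Step 3: passing to a projection that does not depend on $J$.* By (5),

$$\langle A_x,A_y\rangle=\langle A_x,\xi_y\pi_y\rangle\le2\langle A_x,B_y\rangle+2\langle A_x,\xi_y\Pi_0^\perp\pi_y\Pi_0^\perp\rangle.$$

Sum with the weights $\kappa^{d_J(x,y)}\le1$, and use $\Pi_0^\perp U\Pi_0^\perp\le2$. This gives

$$[A,A]_J\le2[A,B]_J+4\tau(A).$$

Since $2[A,B]_J\le\frac12[A,A]_J+2[B,B]_J$, we obtain

$$[A,A]_J\le4[B,B]_J+8\tau(A).\tag{14}$$

Moreover, $\tau(\pi_a)\le r_a$ implies $\tau(A)\le\tau(\Pi_JU_J)\le\tau(\Pi_JU_J^2)/t$. Hence $\mathbb E\tau(A)\le8\Lambda/t$.

*Step 4: averaging over $J$.* Choose $J$ uniformly among the sets of size $t$, independently of the weights. Put $\zeta=1-(1-\kappa)\alpha<1$. If $d(x,y)\ge\alpha n$, the numbers $\kappa^{\mathbf 1[x_i\ne y_i]}$, $1\le i\le n$, have mean at most $\zeta$. Maclaurin's inequality then gives $\mathbb E_J\kappa^{d_J(x,y)}\le\zeta^t$. For the other pairs, use $\langle B_x,B_y\rangle\le(\|B_x\|^2+\|B_y\|^2)/2$. The $B_x$ do not depend on $J$ and sum to $\Pi_0U$, so

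$$\mathbb E_J[B,B]_J\le\zeta^t\tau(\Pi_0U^2)+V\sum_x\|B_x\|^2.\tag{15}$$

To bound the last sum, let $\lambda=e^{-\beta n}/M$. We have

$$\|B_x\|^2\le M\xi_x\,\tau(\Pi_0\pi_x^2),\qquad\pi_x^2\le\lambda\pi_x+\lambda^{-s}\pi_x^{2+s}.$$

By (3), (11) and the choice of $\beta$,

$$\begin{aligned}\mathbb E\sum_x\|B_x\|^2&\le e^{-\beta n}\,\mathbb E\tau(\Pi_0U)+M\lambda^{-s}e^{-n\psi(1+s)}\\&\le4e^{-\beta n}\Lambda+\Lambda e^{n[s(R_2+\beta)-\psi(1+s)+\psi(1)]}\le5e^{-\beta n}\Lambda.\end{aligned}$$

Together with (11), (14) and (15), this shows that

$$\mathbb E[A,A]_J\le\big(32\zeta^t+20e^{-\beta n/2}+64/t\big)\Lambda,$$

where the expectation is over both $J$ and the weights. Finally, (11)–(13) and the Cauchy–Schwarz inequality give

$$\mathbb E\tau(\Pi U^2)\le4\sqrt8\,\big(32\zeta^t+20e^{-\beta n/2}+64/t\big)^{1/2}\Lambda.$$

Choose $t$ large, and then $n$ large. ∎

**Proposition 7.** *Under (6), there is $c>0$ such that, for large $n$, every $M\in[e^{nR_1},e^{nR_2}]$ and all weights satisfying (7),*

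$$\mathbb E\tau(U\log U)\ge c\Lambda-\eta.$$

*Proof.* Let $\phi(u)=u\log u-u+1\ge0$. Since $\mathbb E\tau(U)=1$, the left side equals $\mathbb E\tau(\phi(U))$. Apply Lemma 6 with $\delta=c_1/2$, and put

$$c=\min\{1,\ c_2,\ c_1/(2q^2),\ c_1/(2T)\}.$$

If $\eta>c\Lambda$, there is nothing to prove. Otherwise both lemmas apply. We have $\phi(u)\ge(u-1)^2/(2T)$ on $[0,T]$, and $(u-1)^2\le u^2$ for $u>T$. Thus

$$\mathbb E\tau(\phi(U))\ge\frac{\mathbb E\|U-1\|^2-\mathbb E\tau(\{U>T\}U^2)}{2T}\ge\frac{c_1\Lambda}{2T}\ge c\Lambda.\qquad∎$$

**Theorem 8.** *Let the source be separated and commuting, and let $0<R_1\le R_2<R_{cr}$. There are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, $e^{nR_1}\le M\le e^{nR_2}$ and every random function $F$ with excess $\eta$,*

$$c\,Me^{-n\psi(1)}-\eta\ \le\ \mathbb EI(F)\ \le\ Me^{-n\psi(1)}+\eta.$$

*Proof.* Take $\xi_x=M\mathbf 1[F(x)=K]$. The upper bound is the usual collision bound [2]. It follows from (1), from $u\log u\le u^2-u$, and from (10) with $J=\emptyset$.

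For the lower bound, Proposition 7, (1) and Lemma 4 with $\theta=1$ give $\mathbb EI(F)\ge c\Lambda/2-2\eta$ for large $n$. Averaging this with $\mathbb EI(F)\ge0$ gives $\mathbb EI(F)\ge c\Lambda/4-\eta$. ∎

**Remark 9.** Replace $\phi(u)$ by $|u-1|$ in the proof of Proposition 7. Under the hypotheses of Theorem 8, we find that every universal₂ family has average trace distance at least $c\Lambda$ from the ideal state. For the BEC this order is attained by a uniformly random binary matrix, since its erased columns fail to have full row rank with probability at most $\Lambda$. At low rates, that is exponentially smaller than the distance for the families of [13]. So under the trace distance, universal₂ families do not all share one exponent.

## IV. General Quantum Side-Information

We now drop the commutation assumption. The reduction lets Eve process blocks of her systems so that the source becomes commuting and remains separated.

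**Theorem 10.** *Let the source be separated, and let $0<R<H(X|Z)$. Suppose that $F_n$ has rate $R$ and excess $\eta_n$, where*

$$\liminf_n-\tfrac1n\log\eta_n>E_r(R).$$

*Then*

$$\limsup_n-\tfrac1n\log\mathbb EI(F_n)\le E_r(R).$$

*In particular, for every sequence of universal₂ families of rate $R$,*

$$\lim_n-\tfrac1n\log\mathbb EI(F_n)=E_r(R).$$

*Proof.* Since $R<\psi'(0)$, the maximum defining $E_r(R)$ is attained at some $\theta>0$. By Lemma 4, $\mathbb ED(P_S\|u_{M_n})$ has an exponent strictly larger than $E_r(R)$. By (1), it is therefore enough to prove the first claim with $D$ in place of $I$. For $R\ge R_{cr}$ this is Proposition 3. Assume from now on that $R<R_{cr}$.

For a block length $m$, let $\mathcal P$ be the pinching onto the eigenspaces of $\sigma^{\otimes m}$. Their number $v$ is polynomial in $m$. Let $\mathcal M$ be an informationally complete measurement on $m$ systems, with nonzero elements. Consider the source on $\mathcal X^m$ with the states

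$$\tfrac12\mathcal P(\rho_x)\oplus\tfrac12\mathcal M(\rho_x).$$

It is commuting. It is separated, because the $\rho_x$ are distinct and $\mathcal M$ is injective. Let $\psi_m$ be its function (2). Then

$$m\psi(\theta)\le\psi_m(\theta)\le m\psi(\theta)+(1+\theta)\log v+\log2.\tag{16}$$

The first inequality is data processing. For the second, keep only the first direct summand, and use $\rho_x\le v\mathcal P(\rho_x)$ and the monotonicity of $Y\mapsto\operatorname{Tr}Y^{1+\theta}$.

Fix $0<R_1<R<R_2<R_{cr}$, and fix $s$ satisfying (6). By (16), for all large $m$ the new source satisfies (6) with $mR_2$ in place of $R_2$. Also, for all large $m$,

$$\psi_m(1)/m-R<\liminf_n-\tfrac1n\log\eta_n.\tag{17}$$

Fix such an $m$, and write $n=mn'+l$ with $0\le l<m$. Let Eve apply the above channel to each of the $n'$ blocks and discard the last $l$ systems. By data processing, $\mathbb ED(F_n)\ge\mathbb E\tau(U\log U)$, where $U$ is formed for the new source with the weights

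$$\xi_x=M_n\sum_{w\in\mathcal X^l}P(w)\,\mathbf 1[F_n(x,w)=K],\qquad x\in(\mathcal X^m)^{n'}.$$

These weights satisfy (7) with $\eta=\eta_n$ and $b=q^{-m}$, since $\mathbb E\xi_x^2\ge M_n\sum_wP(w)^2\ge M_nq^{-l}$. For large $n$ we have $e^{n'mR_1}\le M_n\le e^{n'mR_2}$, so Proposition 7 gives

$$\mathbb ED(F_n)\ge cM_ne^{-n'\psi_m(1)}-\eta_n.$$

By (17), it follows that

$$\limsup_n-\tfrac1n\log\mathbb ED(F_n)\le\psi_m(1)/m-R.$$

As $m\to\infty$, the right side tends to $\psi(1)-R=E_r(R)$. This proves the first claim. The second follows from it, from Proposition 3, and from $I\le D$. ∎

It is known that source-adapted functions can outperform random hashing when there is no side-information [11], and further low-rate examples appear in [7]. The following construction shows that a single coincidence among the states allows an improvement within the universal₂ class.

**Theorem 11.** *Suppose that the source is not separated. For every sufficiently small $R>0$, there are universal₂ families of rate $R$ with*

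$$\liminf_n-\tfrac1n\log\mathbb ED(F_n)>E_r(R).$$

*Proof.* Let $\rho_a=\rho_{a'}$ with $a\ne a'$. Call two sequences equivalent if they differ by a permutation of the positions that carry $a$ or $a'$. All members $x$ of a class $C$ have the same operator

$$W_C=(\sigma^{\otimes n})^{-1/4}P(x)\rho_x(\sigma^{\otimes n})^{-1/4}.$$

Let $M=\lceil e^{nR}\rceil$. Choose $F_n$ uniformly among the functions that, on every class $C$, take each value $\lfloor|C|/M\rfloor$ or $\lceil|C|/M\rceil$ times.

The restrictions to different classes are independent, and each $F_n(x)$ is uniform. So members of different classes collide with probability $1/M$. Two members of the same class collide with probability at most $(\lceil|C|/M\rceil-1)/(|C|-1)\le1/M$. Thus $F_n$ is universal₂.

Let $L_{C,j}$ be the number of members of $C$ mapped to $j$. The inequality $D\le e^{\tilde D_2}-1$ gives

$$D(F_n)\le\frac1M\sum_{j=1}^M\operatorname{Tr}\Big[\Big(\sum_C(ML_{C,j}-|C|)W_C\Big)^2\Big].$$

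For each $j$, the coefficients $ML_{C,j}-|C|$ are independent, have mean zero, and are at most $M$ in absolute value. Hence

$$\mathbb ED(F_n)\le M^2\sum_C\operatorname{Tr}W_C^2.$$

Let $w_i>0$ be the summand of (2) for the letter $i$ at $\theta=1$, so that $\sum_iw_i=e^{-\psi(1)}$. Assume that $w_a\ge w_{a'}$. Fix the $j$ positions that carry $a$ or $a'$, and fix the letters in the other positions. There are $j+1$ classes of this form, and the $j$ positions contribute a factor of at most $w_a^j$ to each. Therefore

$$\sum_C\operatorname{Tr}W_C^2\le(n+1)\big(e^{-\psi(1)}-w_{a'}\big)^n.$$

The exponent is thus at least $-\log(e^{-\psi(1)}-w_{a'})-2R$. For small $R$ this exceeds $\psi(1)$, and $\psi(1)\ge E_r(R)$. ∎

## V. Side-Information via the BEC and the BSC

Let $X$ be a uniform bit. For the BEC with erasure probability $\varepsilon\in(0,1)$, put $\nu=1-\varepsilon$. For the BSC with crossover probability $\varepsilon\in(0,1/2)$, put $\nu=(1-2\varepsilon)^2$. Both sources are separated, and in both cases

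$$e^{-\psi(1)}=\frac{1+\nu}2,\qquad e^{-\psi(2)}=\frac{1+3\nu}4.$$

Let $p_0=\nu/(1+\nu)$, and let $R_x=\log2-h(p_0)$ be the expurgation rate. By concavity of $\psi$,

$$R_{cr}\ge\psi(2)-\psi(1)=\log2-\log(1+2p_0)\ge R_x.$$

The last inequality holds because $h(p)-\log(1+2p)$ is concave on $[0,1/2]$ and vanishes at both ends.

The function $G(p)=h(p)+p\log\nu$ attains its maximum $\log(1+\nu)$ at $p_0$ and decreases strictly afterwards. For $0<R<R_x$, define $p_R\in(p_0,1/2)$ by $h(p_R)=\log2-R$. Hayashi's exponent and the expurgation exponent of [1] are then

$$E_r(R)=\log2-R-G(p_0),\qquad E_x(R,\nu)=\log2-R-G(p_R).\tag{18}$$

Theorem 10 now confirms the suggestion made in [1].

**Corollary 12.** *For these sources and $0<R<R_x$, every sequence of universal₂ families of rate $R$, linear or not, has exponent $E_r(R)$, which is strictly smaller than $E_x(R,\nu)$.*

The two sources have the same $\psi(1)$. So Theorem 8 also shows that, for universal₂ families at positive rates below both critical rates, the reduction from the BSC to the BEC in [1] loses only a constant factor.

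A very small excess removes the obstruction. The construction is the usual expurgation of random linear codes (see, e.g., [16]), with the collision probabilities tracked.

**Theorem 13.** *For these sources, let $0<R<R_x$ and $0<\gamma<R_x-R$. There are linear families of rate $R$, with excess $4e^{-n\gamma}$ for large $n$, such that*

$$\liminf_n-\tfrac1n\log\mathbb EI(F_n)\ge\gamma+E_x(R+\gamma,\nu)>E_r(R).$$

*There are also linear families of rate $R$, with excess $4e^{-\sqrt n}$ for large $n$, whose exponent is at least $E_x(R,\nu)$.*

*Proof.* Let $k=\lceil nR/\log2\rceil$ and $p=p_{R+\gamma}$. Draw a uniform binary $k\times n$ matrix $\Gamma$, and condition on the event that $u\Gamma$ has weight $|u\Gamma|>pn$ for all $u\ne0$. Put $F_n(x)=x\Gamma^T$.

By the union bound, the event fails with probability at most $2^{k-n}e^{nh(p)}\le2e^{-n\gamma}$. For large $n$, conditioning therefore multiplies probabilities by at most $1+4e^{-n\gamma}\le2$. The unconditioned family is universal₂, so the excess is as claimed.

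By [1, Theorem 4], the reduction in [1, Section IV] and the union bound,

$$I(F_n)\le n\sum_{u\ne0}\nu^{|u\Gamma|}.$$

Since $p>p_0$, we obtain

$$\mathbb EI(F_n)\le2n\,2^{k-n}\sum_{w>pn}\binom nw\nu^w\le4n(n+1)\,e^{-n[\log2-R-G(p)]}.$$

By (18), the bracket equals $\gamma+E_x(R+\gamma,\nu)$ and exceeds $E_r(R)$. For the last claim, use the same construction with $\gamma=n^{-1/2}$. ∎

**Remark 14.** For these sources and $0<R<R_x$, an excess of order $e^{-n\gamma}$ gives no improvement when $\gamma>E_r(R)$, and gives a strict improvement when $0<\gamma<R_x-R$. The gap between these thresholds is

$$E_r(R)-(R_x-R)=p_0\log(1/\nu),$$

which tends to zero as $\nu\to0$. Consequently, the threshold $E_r(R)$ on the excess in Theorem 10 cannot be replaced by $c'E_r(R)$ with a source-independent constant $c'<1$.

## VI. Conclusion

All universal₂ families have Hayashi's exponent at all rates in $(0,H(X|Z))$ when Eve's conditional states are distinct, and this fails at small rates whenever two of the states coincide. For the BEC and the BSC, the low-rate gain found in [1] thus requires giving up exact universality, although an exponentially small excess already yields a gain.

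We have not located the exact threshold inside the gap of Remark 14, nor extended the constant-factor estimate of Theorem 8 to noncommuting sources. Our results also leave open whether unrestricted functions can exceed the expurgation exponent for the BEC and the BSC.
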